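\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Ccov}{C_{\mathrm{cov}}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Objective-Conflict Regret Bound\\ Without Optimism}
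\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xiong, and Zhang bound the regret of online multi-objective reinforcement learning in terms of coverability and a $\chi^2$ measure $\Gamma$ of the conflict among $K$ basis policies. Their proof rests on optimism and on two concentration results for confidence sets. We give a self-contained proof, about one page long, that makes no use of optimism. Under their hypotheses the data cover the optimal policy as well as the deployed one, so a telescoping inequality from batch learning and a single exponential moment suffice. The argument applies to their algorithm and to every other rule for choosing from the confidence sets, at any radius, including plain fitted Q-iteration. It also replaces the factor $1+\Gamma$ by $\Gamma$. Our bound is explicit in all parameters, and a separate example shows that the asymptotic notation in the original statement must hide some dependence on the horizon.
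\end{abstract}

\section{Introduction}

Suppose that a learner faces a new weighting of $m$ objectives in every episode, and that serving these weightings makes it play each of $K$ basis policies regularly. Does it still need optimism to achieve low regret? The main theorem of Zhang, Xiong, and Zhang \cite{ZXZ} concerns this setting. For a $K$-policy version of the optimistic algorithm GOLF \cite{JLM}, it states that with probability at least $1-\delta$,
\begin{equation}\label{eq:zxz}
\Reg(T)\le \mathcal{O}_T\Big(H\sqrt{\Ccov(1+\Gamma)\log(K|\cF|T/\delta)\,T}\Big).
\end{equation}
Here $H$ is the horizon, $\Ccov$ the coverability coefficient, $\Gamma$ the objective conflict coefficient, and $|\cF|$ the size of the largest value class.

The proof in \cite{ZXZ}, which is the only one we know of, has two halves. The first shows that the selected value function is optimistic. It needs realizability, a routing lemma that identifies an optimal basis policy, and a high-probability event on which the true value functions stay in their confidence sets. The second half bounds the Bellman residual of the selected function, using another high-probability event. Both events are invoked as standard. Their usual proofs go through Freedman's inequality and union bounds over episodes and steps \cite{JLM}.

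We observe that the first half can be deleted. Its purpose is to avoid measuring the Bellman residual along the optimal policy, about which an online learner usually has no data. In \cite{ZXZ}, however, the optimal policy is a mixture of basis policies, and the data cover every basis policy. The second half therefore controls this residual too. The remaining concentration step is one-sided, and we prove it directly from $e^{-x}\le 1-x+x^2$.

The paper makes three contributions.
\begin{itemize}
\item We prove \eqref{eq:zxz} from two short lemmas, quoting nothing beyond the inequalities of Cauchy--Schwarz, Jensen, and Markov. The proof has no optimism event, no routing lemma, and no union bound over episodes or steps.
\item The same lines give more. The bound holds for every selection rule and every radius $\beta\ge0$. It has $\Gamma$ in place of $1+\Gamma$, and it contains no $\log T$ unless the radius does.
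\item We show that the subscript in $\mathcal{O}_T$ matters: no algorithm satisfies \eqref{eq:zxz} for all parameter values with an absolute constant. This example is not used in the proof.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:approach} states the results. Section~\ref{sec:related} credits the ingredients, and Section~\ref{sec:conclusion} concludes. The proof of the regret bound is in Appendix~\ref{app:upper}, and the example is in Appendix~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

A multi-objective Markov decision process (MOMDP) has a countable state space $\cS$, a finite action space $\cA$, an initial distribution $\rho$, a transition kernel $P$, a reward vector $\mathbf r(s,a)\in\mathbb R^m$, and a preference set $\Omega\subseteq\mathbb R^m_+$. Steps are numbered $h=1,\dots,H$. Dynamics and rewards that depend on the step are included by recording the step in the state. We assume throughout that $r_w:=\langle w,\mathbf r\rangle$ takes values in $[0,1]$ for all $w\in\Omega$.

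For a policy $\pi$, let $d_h^\pi$ be the law of $(s_h,a_h)$, and let $\cJ(\pi;w)=\sum_h\E_{d_h^\pi}[r_w]$. Let $\pi_w^\star$ be an optimal policy for $w$. The coverability coefficient \cite{XFBJK} of the policy class $\Pi$ is
\[
\Ccov=\inf_{\mu_1,\dots,\mu_H\in\Delta(\cS\times\cA)}\ \sup_{\pi\in\Pi,\,h,\,s,\,a}\frac{d_h^\pi(s,a)}{\mu_h(s,a)}\ \ge 1 .
\]

In episode $t$ the learner sees $w_t\in\Omega$ and chooses a policy $\pi^{(t)}$, possibly at random. It then observes a trajectory $(s_h^t,a_h^t)_h$ together with its reward vectors. We write $d_h^{(t)}=d_h^{\pi^{(t)}}$ and
\[
\Reg(T)=\sum_{t=1}^T\big(\cJ(\pi^\star_{w_t};w_t)-\cJ(\pi^{(t)};w_t)\big).
\]
The preference sequence is arbitrary, but it does not react to the trajectories. By conditioning, we may treat it as fixed. This covers the sampled and the cyclic sequences of \cite{ZXZ}; see also Remark~\ref{rem:ext}.

\paragraph{Value classes.}
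For $k\in[K]$, let $\cF_k=\cF_{k,1}\times\dots\times\cF_{k,H}$, where $\cF_{k,h}$ is a finite set of functions $\cS\times\cA\times\Omega\to[0,H]$. Put $|\cF|=\max_k|\cF_k|$ and $f_{H+1}=0$, and define
\[
V_h^f(s;w)=\max_a f_h(s,a;w),\qquad
(\cT^w f_{h+1})(s,a)=r_w(s,a)+\E_{s'\sim P(\cdot\mid s,a)}V^f_{h+1}(s';w).
\]
The class $\cF_k$ is \emph{complete} if, for all $f\in\cF_k$, $h$, and $w$, some $g\in\cF_{k,h}$ satisfies $g(\cdot,\cdot\,;w)=\cT^wf_{h+1}$.

\paragraph{Confidence sets.}
The algorithm of \cite{ZXZ} uses the least-squares confidence sets of \cite{JLM} on the pooled history. Written out, every past transition is scored under the current preference:
\[
L_{t,h}(g,f)=\sum_{i<t}\Big(g(s_h^i,a_h^i;w_t)-r_{w_t}(s_h^i,a_h^i)-V^f_{h+1}(s^i_{h+1};w_t)\Big)^2,
\]
\[
\cF_k^{(t-1)}(\beta)=\Big\{f\in\cF_k:\ L_{t,h}(f_h,f)\le\min_{g\in\cF_{k,h}}L_{t,h}(g,f)+\beta\ \text{ for all }h\Big\}.
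\]
These sets are nonempty for every $\beta\ge0$. Indeed, they contain the output of fitted Q-iteration, which minimizes the loss exactly for $h=H,\dots,1$ in turn.

A \emph{confidence-set learner} picks any $f^{(t)}\in\bigcup_k\cF_k^{(t-1)}(\beta)$ before episode $t$ and plays greedily with respect to $f^{(t)}(\cdot,\cdot\,;w_t)$. The $K$-policy algorithm of \cite{ZXZ} is the one that picks the largest predicted initial value.

\section{Our Approach}\label{sec:approach}

\subsection{Example and motivation}

\begin{example}[One step]
Let $H=1$, let $\pi$ be greedy for an estimate $f$ of $r_w$, and put $u=f-r_w$. The estimate ranks $\pi$ at least as high as $\pi_w^\star$, so
\[
\cJ(\pi_w^\star;w)-\cJ(\pi;w)\le \E_{d^{\pi}}[u]-\E_{d^{\pi_w^\star}}[u].
\]
An optimistic analysis leaves only the first expectation to be estimated. If the data cover both policies, we can simply estimate both. Keeping both also helps, because the difference is small whenever the two occupancies are close.
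\end{example}

For general $H$, the same inequality holds with a sum of Bellman residuals in place of $u$. The conflict coefficient measures exactly how close the occupancies are.

\subsection{The regret bound through conflict coefficients}

The definition and the two assumptions below are those of \cite{ZXZ}. They refer to basis policies $\pi_1^\star,\dots,\pi_K^\star$, which the learner does not know.

\begin{definition}
Let $\bar d_h=\frac1K\sum_k d_h^{\pi_k^\star}$. The \emph{objective conflict coefficient} is
\[
\Gamma=\max_{h,k}\chi^2\big(d_h^{\pi_k^\star}\,\big\|\,\bar d_h\big)=\max_{h,k}\E_{\bar d_h}\Big[\big(d_h^{\pi_k^\star}/\bar d_h-1\big)^2\Big].
\]
\end{definition}

\begin{assumption}\label{as:basis}
Each $w\in\Omega$ has a probability vector $\nu_w$ with $d_h^{\pi_w^\star}=\sum_k\nu_w(k)\,d_h^{\pi_k^\star}$ for all $h$.
\end{assumption}

\begin{assumption}\label{as:cover}
Each episode $t$ has weights $\nu^{(t)}\in[0,1]^K$ with $d_h^{(t)}=\sum_k\nu^{(t)}(k)\,d_h^{\pi_k^\star}$ for all $h$. Moreover, for some $c_0\in(0,1]$ and $t_0\ge2$,
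\[
\frac1{t-1}\sum_{i<t}\nu^{(i)}(k)\ge\frac{c_0}{\Ccov K}\qquad\text{for all }k\in[K]\text{ and }t\ge t_0 .
\]
\end{assumption}

The weights $\nu^{(t)}$ sum to one because occupancies are probability distributions. Assumption~\ref{as:cover} is a property of the run, so we state the theorem without conditioning on it.

\begin{theorem}\label{thm:main}
Suppose that every $\cF_k$ is complete and that Assumption~\ref{as:basis} holds. Fix $T\ge1$, $\delta\in(0,1)$, and a confidence-set learner with radius $\beta\ge0$. There is an event of probability at least $1-\delta$ on which Assumption~\ref{as:cover} implies
\begin{equation}\label{eq:main}
\Reg(T)\le Ht_0+4H\sqrt{\frac{\Ccov\,\Gamma\,T}{c_0}\Big(2\beta+64H^2\log\frac{K|\cF|}{\delta}\Big)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The main theorem of \cite{ZXZ} follows by substituting its parameters.

\begin{corollary}\label{cor:zxz}
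Suppose also that Assumption~\ref{as:cover} holds, with $\beta=c_1\log(K|\cF|T/\delta)$ for a constant $c_1>0$ and with $t_0=\mathcal O(\Ccov K\beta)$. Then with probability at least $1-\delta$, the algorithm of \cite{ZXZ} satisfies
\[
\Reg(T)\le\Big(6\sqrt{c_1/c_0}+o(1)\Big)\,H\sqrt{\Ccov(1+\Gamma)\log(K|\cF|T/\delta)\,T},
\]
where $o(1)\to0$ as $T\to\infty$ with the other parameters fixed. This is \eqref{eq:zxz}. If $c_1\ge H^2$, then for every $T$, on the same event,
\begin{equation}\label{eq:finite}
\Reg(T)\le Ht_0+33H\sqrt{\Ccov\,\Gamma\,\beta\,T/c_0}.
\end{equation}
\end{corollary}

\begin{proof}
By $\sqrt{x+y}\le\sqrt x+\sqrt y$, the right side of \eqref{eq:main} is at most
\[
6H\sqrt{\Ccov\Gamma\beta T/c_0}+32H^2\sqrt{\Ccov\Gamma T\log(K|\cF|/\delta)/c_0}+Ht_0 .
\]
The last two terms are $o(\sqrt{T\log T})$. If $c_1\ge H^2$, the parenthesis in \eqref{eq:main} is at most $66\beta$, and $4\sqrt{66}<33$.
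\end{proof}

\paragraph{The dependence on the horizon.}
The proof in \cite{ZXZ} ends with the inequality $\Reg(T)\le Ht_0+2H\sqrt{\Ccov(1+\Gamma)\beta T/c_0}$, whose first term is then absorbed into $\mathcal O_T$. The concentration results behind it are stated in \cite{JLM} for values in $[0,1]$. Rescaling them to $[0,H]$ makes $c_1$ of order $H^2$. Thus \eqref{eq:finite} recovers the finite-time content of that proof up to an absolute constant, with $\Gamma$ in place of $1+\Gamma$.

One might hope for \eqref{eq:zxz} at all parameter values with no dependence on $H$ in either $c_1$ or $\mathcal O_T$. We do not prove that version, because it is false. Proposition~\ref{prop:lower} in Appendix~\ref{app:lower} shows that every algorithm violates it by a factor of order $\sqrt H$ on some instance, even when the burn-in term is added back.

\begin{remark}\label{rem:ext}
Two extensions each change one line of the proof.
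\begin{enumerate}
\item[(i)] \emph{Approximate bases.} Suppose, as in the appendix of \cite{ZXZ}, that the deployed and optimal occupancies differ from mixtures of the basis by errors $e_h$ with $\sum_{s,a}e_h^2/\bar d_h\le\varepsilon^2$, and that the coverage inequality \eqref{eq:dominate} below holds. By Cauchy--Schwarz, each error changes an expectation in \eqref{eq:telescope} by at most $\varepsilon\|u_h\|_{\bar d_h}$. Hence \eqref{eq:main} holds with $\sqrt\Gamma+\varepsilon$ in place of $\sqrt\Gamma$. The additional term $H\varepsilon T$ of \cite{ZXZ} does not arise.
\item[(ii)] \emph{Adaptive preferences.} If $w_t$ is chosen from a finite set $\Omega$ in response to the history, sum over pairs $(f,w)$ at the end of Lemma~\ref{lem:moment}. Then \eqref{eq:main} holds with $K|\cF||\Omega|$ in place of $K|\cF|$, and \eqref{eq:zxz} is unchanged. We make no claim for adaptive choices from an infinite $\Omega$. The union bound in \cite{ZXZ} has no term for that case either.
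\end{enumerate}
\end{remark}

\section{Related Work}\label{sec:related}

The setting, the coefficient $\Gamma$, and the bound \eqref{eq:zxz} are due to \cite{ZXZ}. From their proof we keep the use of $\bar d_h$ as the reference measure and the coverage inequality \eqref{eq:dominate}.

The closest earlier argument comes from batch reinforcement learning. Xie and Jiang \cite[Theorem~2]{XJ} prove the telescoping inequality \eqref{eq:telescope} for discounted problems and combine it with an $L^2$ change of measure. Duan, Jin, and Li \cite[Lemma~3.2]{DJL} give a finite-horizon form of the resulting bound. Song et al.\ \cite{Song} use the same decomposition to analyze greedy fitted Q-iteration online, when an offline dataset covers the comparator. Centering the change of measure is the step behind the Chapman--Robbins bound \cite{CR}. The moment calculation in Lemma~\ref{lem:moment} is also standard in substance. It combines the variance bound for excess squared loss \cite{ADKLS} with the supermartingale of \cite{BLLRS}, and keeps the result as an exponential moment in the manner of \cite{Zhang}. We claim none of these tools as new. Our contribution is to show that they prove the theorem of \cite{ZXZ} without its optimistic half, and in a sharper form.

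That diversity can stand in for exploration is known for contextual bandits \cite{BBK,Kannan}, for multitask learning with myopic exploration \cite{Xu}, and for tabular federated learning with diverse rewards \cite{WJC}. Theorem~\ref{thm:main} places Assumption~\ref{as:cover} among conditions of this kind.

The example in Appendix~\ref{app:lower} uses the testing argument for high-probability bandit lower bounds \cite{GL,LS}. It spreads a decision over many steps, a device familiar from episodic lower bounds \cite{DMKV}. Xi and Xie \cite{XX} establish a related horizon cost for offline learning under completeness.

\section{Conclusion}\label{sec:conclusion}

The objective-conflict regret bound follows from a batch-learning inequality and one exponential moment. Optimism and routing play no part in it, because the hypotheses already supply the exploration.

Like the original, our theorem assumes rather than proves that the learner's run satisfies Assumption~\ref{as:cover}. Optimism may still help to make that assumption true. We also leave open the best power of $H$ in a uniform bound of the form \eqref{eq:zxz}, which our results place between $3/2$ and $2$.

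\appendix

\section{Complete Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

Lemma~\ref{lem:gap} bounds the regret of one episode by the Bellman residuals under $\bar d_h$. Lemma~\ref{lem:moment} bounds the residuals under the past occupancies. Assumption~\ref{as:cover} connects the two.

\paragraph{Notation.}
Write $\|u\|_d^2=\E_d[u^2]$, and set
\[
u_h^{(t)}=f_h^{(t)}(\cdot,\cdot\,;w_t)-\cT^{w_t}f^{(t)}_{h+1},\qquad
Z_{t,h}=\sum_{i<t}\|u_h^{(t)}\|^2_{d_h^{(i)}},\qquad
\lambda=\frac1{32H^2}.
\]
Both lemmas concern a fixed episode $t$, so their proofs omit the argument $w_t$.

\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{as:basis} and~\ref{as:cover}, the regret of episode $t$ is at most $2\sqrt\Gamma\sum_h\|u_h^{(t)}\|_{\bar d_h}$.
\end{lemma}

\begin{proof}
Write $f=f^{(t)}$ and $u_h=u_h^{(t)}$. Since $f_h(s,a)\le V_h^f(s)$, every policy $\pi$ satisfies
\[
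\cJ(\pi)+\sum_h\E_{d_h^\pi}[u_h]
=\E^\pi\sum_h\big(f_h(s_h,a_h)-V^f_{h+1}(s_{h+1})\big)\le\E_\rho V_1^f ,
\]
with equality for the greedy policy $\pi^{(t)}$. Subtracting the two cases gives
\begin{equation}\label{eq:telescope}
\cJ(\pi^\star)-\cJ(\pi^{(t)})\le\sum_h\Big(\E_{d_h^{(t)}}[u_h]-\E_{d_h^{\pi^\star}}[u_h]\Big).
\end{equation}
If $d$ is a basis occupancy at step $h$, then by Cauchy--Schwarz,
\[
\big|\E_d[u_h]-\E_{\bar d_h}[u_h]\big|=\big|\E_{\bar d_h}[(d/\bar d_h-1)\,u_h]\big|\le\sqrt\Gamma\,\|u_h\|_{\bar d_h}.
\]
The same bound then holds for mixtures of basis occupancies, and both occupancies in \eqref{eq:telescope} are such mixtures.
\end{proof}

\begin{lemma}\label{lem:moment}
If every $\cF_k$ is complete, then $\E\exp(\lambda Z_{t,h}/2)\le K|\cF|\,e^{\lambda\beta}$ for all $t$ and $h$.
\end{lemma}

\begin{proof}
Fix $f\in\bigcup_k\cF_k$, and put $g=\cT f_{h+1}$ and $u=f_h-g$. For $i<t$, evaluate these functions and the reward at $(s_h^i,a_h^i)$, and define
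\[
y_i=r_{w_t}+V^f_{h+1}(s^i_{h+1}),\qquad
X_i=(f_h-y_i)^2-(g-y_i)^2=u\,(f_h+g-2y_i).
\]
Let $\E_i$ denote expectation given the past and the choice of $\pi^{(i)}$, and let $v_i=\|u\|^2_{d_h^{(i)}}$. Given also $(s_h^i,a_h^i)$, the target $y_i$ has mean $g$, so $\E_iX_i=v_i$. All of $f_h,g,y_i$ lie in $[0,2H]$, so $|X_i|\le4H^2$ and $X_i^2\le16H^2u^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E_i\,e^{-\lambda X_i}\le1-\lambda v_i+16H^2\lambda^2v_i=1-\lambda v_i/2\le e^{-\lambda v_i/2}.
\]
By the tower rule, $M_f:=\prod_{i<t}e^{\lambda(v_i/2-X_i)}$ has mean at most one.

For $f=f^{(t)}$, completeness makes $g$ one of the competitors in the definition of the confidence set. Hence $\sum_{i<t}X_i\le\beta$, while $\sum_{i<t}v_i=Z_{t,h}$. Therefore $\exp(\lambda Z_{t,h}/2)\le e^{\lambda\beta}\sum_fM_f$, where the sum has at most $K|\cF|$ terms. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
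We may assume $T\ge2$. Let $Z$ be the weighted average of the $Z_{t,h}$ over $2\le t\le T$ and $h\in[H]$, with weights $(t-1)^{-1/2}$. The total weight is at most $2H\sqrt T$. By convexity of the exponential, $Z$ satisfies the bound of Lemma~\ref{lem:moment}. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
Z\le2\beta+64H^2\log(K|\cF|/\delta).
\end{equation}
Under Assumption~\ref{as:cover}, for $t\ge t_0$,
\begin{equation}\label{eq:dominate}
\sum_{i<t}d_h^{(i)}=\sum_k\sum_{i<t}\nu^{(i)}(k)\,d_h^{\pi_k^\star}\ \ge\ \frac{c_0(t-1)}{\Ccov}\,\bar d_h ,
\end{equation}
so $\|u_h^{(t)}\|^2_{\bar d_h}\le\Ccov Z_{t,h}/(c_0(t-1))$. Each episode before $t_0$ costs at most $H$. Lemma~\ref{lem:gap} and concavity of the square root now give
\[
\Reg(T)\le Ht_0+2\sqrt{\frac{\Ccov\Gamma}{c_0}}\sum_{t=2}^T\sum_{h=1}^H\frac{\sqrt{Z_{t,h}}}{\sqrt{t-1}}
\le Ht_0+4H\sqrt{\frac{\Ccov\Gamma\,T\,Z}{c_0}} .
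\]
Substituting \eqref{eq:event} proves \eqref{eq:main}.
\end{proof}

\subsection{The constants cannot be uniform in the horizon}\label{app:lower}

This subsection is independent of the preceding one. Write $\ell=\log(K|\cF|T/\delta)$.

\begin{proposition}\label{prop:lower}
For every $B>0$ there are $H,K,T,\delta$, a preference sequence, value classes, and a finite family of MOMDPs with the following properties.
\begin{enumerate}
\item[(a)] In each MOMDP the classes are realizable and complete, and Assumption~\ref{as:basis} holds. Assumption~\ref{as:cover} holds surely, with $c_0=1/4$ and $t_0=2K+1$, for every confidence-set learner that breaks ties toward the smallest action.
\item[(b)] For every algorithm there is a member of the family on which, with probability greater than $\delta$,
\[
\Reg(T)>B\Big(H\sqrt{\Ccov(1+\Gamma)\,\ell\,T}+H\Ccov K\ell\Big).
\]
\end{enumerate}
\end{proposition}

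We use the Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS}: for probability measures $P,Q$ and any event $E$,
\[
P(E)+Q(E^c)\ge\tfrac12\exp(-\KL(P\|Q)).
\]

\paragraph{Instances.}
Fix $n\ge2$, and let $H=2n$, $K=n^n$, $\Delta=1/(8K)$, and $\cA=[n]$. The states are $[n]\cup\{+,-\}$, and the initial state is uniform on $[n]$. In state $x\in[n]$ at step $h=x$, action $a$ \emph{pulls arm $a$}: the state moves to $+$ with probability $p_a$, and to $-$ otherwise. At every other state and step, the state stays put and the action has no effect. Thus each episode contains exactly one pull.

In the model $\cM_1$, let $p_1=\frac12+\Delta$ and $p_a=\frac12$ for $a\ne1$. For $2\le j\le n$, obtain $\cM_j$ from $\cM_1$ by raising $p_j$ to $\frac12+2\Delta$.

Let $\Pi$ consist of the policies that play action $1$ outside pulls. For $\sigma\in[n]^n$, the basis policy $\pi_\sigma\in\Pi$ pulls arm $\sigma(x)$ in state $x$. Objective $\sigma$ pays $1$ for such a pull. One further objective, numbered $0$, pays $1$ in state $+$ at each of the last $n$ steps. All other rewards are zero, and $\Omega$ consists of the coordinate vectors $e_0$ and $e_\sigma$. Odd episodes cycle through the $e_\sigma$, and even episodes use $e_0$.

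All $K$ value classes are equal, and they are built backward from $\{0\}$. Layer $h$ contains the step-$h$ action-value functions of all the $\pi_\sigma$ in all $n$ models. It also contains the Bellman backups of the members of layer $h+1$ in all $n$ models.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Part (a).} By construction the class is finite, has values in $[0,H]$, and is realizable and complete in every model. Its size does not depend on $T$ or $\delta$. Every preference has an optimal policy among the $\pi_\sigma$, which gives Assumption~\ref{as:basis}.

Outside pulls, no member of the class depends on the action, so each greedy policy is some $\pi_\sigma$. Under $e_\sigma$, backward induction shows that every member vanishes on $\{+,-\}$. It therefore equals $\mathbf 1\{a=\sigma(x)\}$ at a pull, and the greedy policy is $\pi_\sigma$ itself. For $t\ge2K+1$, each basis policy has thus been played at least $\lfloor(t-1)/(2K)\rfloor\ge(t-1)/(4K)$ times. Since $\Ccov\ge1$, Assumption~\ref{as:cover} follows.

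\emph{The coefficients.} The function $\sup_{\pi\in\Pi}d_h^\pi$ has mass at most $1$ on the states that are waiting to pull, at most $1$ on the pulling state, and at most $2$ on $\{+,-\}$. Normalizing it gives $\Ccov\le4$.

The ratio $d_h^{\pi_\sigma}/\bar d_h$ equals $1$ on waiting states. It is at most $2$ on $\{+,-\}$, because every $p_a$ lies in $[\frac12,\frac34]$. It equals $n$ on the pull, which has probability $1/n$ when $h\le n$. Hence
\[
1+\Gamma=\max_{h,\sigma}\E_{d_h^{\pi_\sigma}}\big[d_h^{\pi_\sigma}/\bar d_h\big]\le3 .
\]

\emph{Part (b).} Let $T$ be even. Fix an algorithm, and let $P_j$ be the law of its interaction with $\cM_j$. Under $P_1$, some arm $j\ge2$ is pulled at most $T/(n-1)\le2T/n$ times in expectation. The models $\cM_1$ and $\cM_j$ differ only in the outcome of that arm, so the chain rule gives
\[
\KL(P_1\|P_j)\le\frac{2T}{n}\cdot\Big(-\frac12\log(1-16\Delta^2)\Big)\le\frac{32\Delta^2T}{n}.
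\]
Let $q_t$ be the probability that $\pi^{(t)}$ pulls arm $1$. It depends on the policy but not on the model. Put $N=\sum_{t\text{ even}}q_t$. The regret is at least $n\Delta(T/2-N)$ in $\cM_1$ and at least $n\Delta N$ in $\cM_j$. Apply the Bretagnolle--Huber inequality to the event $\{N\le T/4\}$. In one of the two models,
\[
\Reg(T)\ge\frac{n\Delta T}{4}\quad\text{with probability at least}\quad\tfrac14e^{-32\Delta^2T/n}.
\]
Set $\delta=\frac15e^{-32\Delta^2T/n}$. For fixed $n$ and large $T$ we have $\ell\le48\Delta^2T/n$, and therefore
\[
H\sqrt{\Ccov(1+\Gamma)\,\ell\,T}+H\Ccov K\ell\le48\sqrt n\,\Delta T+48\Delta T\le96\sqrt n\,\Delta T .
\]
The regret is at least $\sqrt n/384$ times this quantity. Choosing $n>(384B)^2$ completes the proof.
\end{proof}

\end{document}
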